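# When the oracle is not efficient: efficiency bounds and spline confidence bands for functional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for the mean of dense functional data and its derivatives is usually called efficient when it matches the oracle, the average of the completely observed trajectories. We examine this benchmark for a mean with $p$ square-integrable derivatives. For Gaussian trajectories with any known continuous covariance, we compute the efficiency bound in the limit of a fine grid. The oracle, when it exists, attains it if and only if functions as smooth as the mean are dense in the reproducing kernel Hilbert space of the covariance.

Our main result concerns $n$ noisy curves on $N\asymp n^\theta$ grid points, with finitely many components of smoothness below $p\theta/(1+\theta)$ and the rest above it. Under separation and summability conditions, the Gaussian efficiency bound for the $\nu$-th derivative is the oracle covariance with the rough components deleted. The bound can thus drop repeatedly within the dense regime, and it can be finite for discontinuous trajectories. For sub-Gaussian data, a spline estimator attains it without knowing the covariance when $(2\nu+1)/(2p-2\nu-1)<\theta<2p-1$. Apart from its endpoints, this range cannot be enlarged. The associated band is asymptotically exact when the efficient variance is positive. Given a bound on the roughness of the mean, it also has finite-sample coverage for Gaussian data with any covariance.

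*Keywords:* Confidence band; Functional data; Karhunen–Loève representation; Phase transition; Semiparametric efficiency

## 1. Introduction

In functional data analysis, derivatives of the mean curve $\mu$ describe velocity, acceleration and shape. Statements about them over a whole interval call for simultaneous confidence bands. Liu and Müller (2009) developed pointwise theory. For $n$ noisy curves on a common grid of $N$ points, Cao et al. (2012a) constructed spline bands for $\mu^{(\nu)}$. They proved that their estimator is asymptotically equivalent to the oracle $\overline X^{(\nu)}$, the average derivative of the error-free trajectories, and on this ground called it semiparametrically efficient.

The same benchmark runs through the literature; see Degras (2011), Cao et al. (2012b), Zhang and Wang (2016) and Bastian (2026). Cai and Yuan (2011) and Berger et al. (2023) located the transition to the rate $n^{-1/2}$. Berger and Holzmann (2025) did so for derivatives. They obtained the oracle limit for smooth paths and showed that the minimax rate over classes of rough paths is slower. Wilk and Holzmann (2026) used extra smoothness of a mean difference to relax the sampling conditions, again with the oracle limit. To our knowledge, the efficiency of the oracle itself under a smoothness assumption on $\mu$ has not been examined.

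There is reason to doubt it. Cao et al. (2012a) assume $p$ derivatives for the mean, but little more than $p-2$ for the eigenfunctions. Suppose that $X_i=\mu+\xi_i\phi$, where $\phi$ does not have $p$ derivatives. If $\xi_1\ne\xi_2$, exactly one of the curves $xX_1+(1-x)X_2$ has $p$ derivatives, and it equals $\mu$. Two complete trajectories thus determine the mean, while the oracle errs by order $n^{-1/2}$. We determine how much of this effect survives with infinitely many components, a finite grid, noise and an unknown covariance.

1. For Gaussian data with any known continuous covariance, we find the efficiency bound in the fine-grid limit and characterize when the oracle attains it (Theorem 1).
2. Let $N\asymp n^\theta$, with finitely many components of smoothness below $p\theta/(1+\theta)$ and the rest above it. Under the separation, summability and tail conditions in the Appendix, one estimator removes the rough components without knowing them (Theorem 2). For Gaussian data no estimator does better, even with the covariance known (Theorem 3). A component of smoothness $\beta$ therefore causes its own phase transition, at $\theta=\beta/(p-\beta)$.
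3. This holds for $(2\nu+1)/(2p-2\nu-1)<\theta<2p-1$, and neither endpoint can be moved (Theorem 4).
4. When the efficient variance is positive, the resulting band is asymptotically exact, and for Gaussian data it cannot be shrunk by any constant factor (Theorem 5 and Corollary 1).

The results are uniform in the mean and are stated for a fixed covariance. They do not contradict the theorems of Cao et al. (2012a). They show that, under the assumptions of that paper, oracle equivalence need not imply efficiency.

Several tools are borrowed. Adjusting an estimator by contrasts with known mean is Rao's (1967) covariance adjustment for growth curves. The role of the reproducing kernel Hilbert space goes back to Parzen (1961). Theorem 1 combines it with minimax linear estimation (Li, 1982; Donoho, 1994), and its bound is a statistical form of Ando's (1976) decomposition of positive operators. Our estimator uses the smoothing spline prior (Wahba, 1990) and regularization by added noise (Bishop, 1995). The band combines a bias allowance (Armstrong and Kolesár, 2018) with calibration by exchangeability (Vovk et al., 2005).

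Section 2 introduces the model, the estimator and the efficiency results. Section 3 presents the bands, and Section 4 gives examples. Assumptions and proofs are in the Appendix.

## 2. Models and spline estimators

### 2.1. Models

Fix integers $p\ge2$ and $0\le\nu\le p-2$. Let $\mathcal S$ be the Sobolev space of functions on $[0,1]$ with $p$ square-integrable derivatives, and $\mathcal P$ the polynomials of degree less than $p$. For $L>0$, the mean lies in
$$\mathcal F=\{f\in\mathcal S:\|f^{(p)}\|_2\le L\}.$$
With $t_j=j/N$, we observe
$$Y_{ij}=\mu(t_j)+Z_i(t_j)+\sigma(t_j)\varepsilon_{ij},\qquad Z_i=\sum_{k\ge1}\xi_{ik}\phi_k, \tag{1}$$
for $1\le i\le n$ and $1\le j\le N$. Subjects are i.i.d. The scores $\xi_{ik}$ are centered and uncorrelated, with variances $\lambda_k$ and a joint law that does not depend on $n$. The errors are independent with mean 0 and variance 1, and independent of the scores.

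The expansion in (1) may be the Karhunen–Loève representation, but the $\phi_k$ need not be orthogonal. Let $G$ be the covariance function of $Z$, and $\Sigma$ that of $Z^{(\nu)}$ when it exists.

For a function $g$, write $\mathbf g=(g(t_1),\dots,g(t_N))^{\mathrm T}$ and $\|g\|_N=N^{-1/2}|\mathbf g|$, where $|\cdot|$ is the Euclidean norm. Put $\mathbf e_i=\mathbf Y_i-\boldsymbol\mu$ and $\Gamma=\operatorname{cov}(\mathbf e_i)$. We measure roughness at resolution $1/m$ by the discrete $K$-functional
$$K_N(g,m)=\inf_{f\in\mathcal S}\bigl\{\|g-f\|_N^2+m^{-2p}\|f^{(p)}\|_2^2\bigr\}^{1/2}.$$
Informally, $g$ has *order* $\beta$ if $K_N(g,m)=m^{-\beta+o(1)}$. A jump has order $1/2$ and a kink has order $3/2$. Functions in $\mathcal S$ have order at least $p$.

For $N\asymp n^\theta$, define
$$s=\frac{p\theta}{1+\theta},\qquad \theta_0=\frac{2\nu+1}{2p-2\nu-1}.$$
The range $\theta_0<\theta<2p-1$ corresponds to $\nu+1/2<s<p-1/2$. Assumptions (A3) and (A4) say that $\phi_1,\dots,\phi_r$ have orders below $s$ and do not cancel one another, while the other components have orders above $s$ and are collectively smoother. The number $r\ge0$ depends on $\theta$. Define
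$$Z_{\theta,i}=\sum_{k>r}\xi_{ik}\phi_k,\qquad \Sigma_\theta(t,u)=\sum_{k>r}\lambda_k\phi_k^{(\nu)}(t)\phi_k^{(\nu)}(u). \tag{2}$$
Let $\zeta_\theta$ be the centered continuous Gaussian process with covariance $\Sigma_\theta$.

### 2.2. Spline estimators

We learn a smoother by asking it to recover simulated smooth curves to which real residual curves have been added.

Reserve $2n_0$ subjects for training and pair them. Let $\mathbf e'_1,\dots,\mathbf e'_{n_0}$ be the differences within pairs, divided by $\sqrt2$. They have covariance $\Gamma$ and do not depend on $\mu$. Label the other subjects $1,\dots,n_1$, where $n_1=n-2n_0$, and let $\overline{\mathbf Y}$ be their average. From independent Brownian motions $B_i$, simulate
$$W_i(t)=L\sqrt n\int_0^t\frac{(t-u)^{p-1}}{(p-1)!}\,dB_i(u),\qquad 1\le i\le n_0.$$

Choose $M$ with $pM\le\min(N,n_0)$. Let $\mathcal V\subset\mathbb R^N$ consist of the vectors that agree with a polynomial in $\mathcal P$ on each interval $((l-1)/M,l/M]$. Define
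$$\hat{\mathbf A}=\arg\min_{\mathbf A}\sum_{i=1}^{n_0}|\mathbf A(\mathbf W_i+\mathbf e_i')-\mathbf W_i|^2, \tag{3}$$
over matrices with rows in $\mathcal V$ that satisfy $\mathbf A\mathbf f=\mathbf f$ for all $f\in\mathcal P$. The estimator $\hat\mu$ is the natural spline of order $2p$ interpolating $\hat{\mathbf A}\overline{\mathbf Y}$.

Let $\mathbf a_t^{\mathrm T}\mathbf y$ be the $\nu$-th derivative at $t$ of the natural spline interpolating $\mathbf y$. Then
$$\hat\mu^{(\nu)}(t)=\hat{\mathbf w}_t^{\mathrm T}\overline{\mathbf Y},\qquad \hat{\mathbf w}_t=\hat{\mathbf A}^{\mathrm T}\mathbf a_t.$$
Call a vector $\mathbf w$ *exact at $t$* if $\mathbf w^{\mathrm T}\mathbf f=f^{(\nu)}(t)$ for all $f\in\mathcal P$. Its bias over $\mathcal F$ is at most $Lb_t(\mathbf w)$, where
$$b_t(\mathbf w)=\sup\{|\mathbf w^{\mathrm T}\mathbf f-f^{(\nu)}(t)|:\|f^{(p)}\|_2\le1\}.$$
We estimate the variance by
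$$\hat\Sigma(t)=n^{-1}+n_0^{-1}\sum_{i=1}^{n_0}\{\hat{\mathbf w}_t^{\mathrm T}(\mathbf W_i+\mathbf e'_i)-\mathbf a_t^{\mathrm T}\mathbf W_i\}^2,$$
in which the term $n^{-1}$ only ensures positivity.

### 2.3. Asymptotic efficiency

We first allow an arbitrary continuous $G$, with reproducing kernel Hilbert space $\mathcal H$. Let $R_{n,N}(t)$ be the minimax mean squared error for $\mu^{(\nu)}(t)$ over $\mathcal F$, with $G$ and $\sigma$ known. Put
$$V(t)=\sup\{f^{(\nu)}(t)^2:f\in\mathcal H\cap\mathcal S,\ \|f\|_{\mathcal H}\le1\}\in[0,\infty].$$

**Theorem 1.** *Let the data be Gaussian, let $G$ be continuous, and assume* (A1).

(i) *For each $t$,*
$$\liminf_{n\to\infty}\inf_{N\ge p}nR_{n,N}(t)\ge V(t),\qquad \limsup_{N\to\infty}nR_{n,N}(t)\le V(t)\ \text{ for every }n.$$
*The lower bound also holds for completely observed trajectories.*

(ii) *If $Z$ is $\nu$ times continuously differentiable in mean square, then $V(t)\le\Sigma(t,t)$. Equality holds for all $t$ if and only if $\mathcal H\cap\mathcal S$ is dense in $\mathcal H$.*

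The oracle thus attains the bound if all eigenfunctions lie in $\mathcal S$. For a covariance of finite rank, this condition is also necessary.

We now turn to a finite grid and an unknown covariance. The next proposition controls the bias, the random error and the variance estimator.

**Proposition 1.** *Under Assumptions* (A1)–(A5) *in the Appendix, for any deterministic $h_i=h_{n,i}$ with $\sum_{i\le n_1}h_i^2=1$,*
$$\sup_t b_t(\hat{\mathbf w}_t)=o_P(n^{-1/2}), \tag{4}$$
$$\sup_t\Bigl|\sum_{i\le n_1}h_i\{\hat{\mathbf w}_t^{\mathrm T}\mathbf e_i-Z_{\theta,i}^{(\nu)}(t)\}\Bigr|=o_P(1), \tag{5}$$
$$\sup_t|\hat\Sigma(t)-\Sigma_\theta(t,t)|=o_P(1). \tag{6}$$

**Theorem 2.** *Under Assumptions* (A1)–(A5), *uniformly in $\mu\in\mathcal F$,*
$$\sup_t\Bigl|\hat\mu^{(\nu)}(t)-\mu^{(\nu)}(t)-\frac1n\sum_{i=1}^nZ_{\theta,i}^{(\nu)}(t)\Bigr|=o_P(n^{-1/2}).$$
*Hence $\sqrt n(\hat\mu^{(\nu)}-\mu^{(\nu)})$ converges in distribution to $\zeta_\theta$ in $C[0,1]$.*

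The estimator behaves as if the trajectories had been observed without error and stripped of their rough components. Nothing more can be removed.

**Theorem 3.** *Assume* (A1)–(A4) *and Gaussian data. For any estimators $\tilde g_n$, possibly depending on $G$ and $\sigma$, and any continuous $\omega\ge0$,*
$$\limsup_{n\to\infty}\inf_{\mu\in\mathcal F}P\{\sqrt n|\tilde g_n(t)-\mu^{(\nu)}(t)|\le\omega(t)\ \forall t\}\le P\{|\zeta_\theta(t)|\le\omega(t)\ \forall t\}.$$

Assumption (A2) requires $\theta_0<\theta<2p-1$. Both limits are sharp.

**Theorem 4.** *Let the data be Gaussian with $\sigma\equiv1$, and let $N\asymp n^\theta$.*

(i) *If $0<\theta<\theta_0$, then for any $G$, even a known one, no estimator of $\mu^{(\nu)}$ has sup-norm error $O_P(n^{-1/2})$ uniformly over $\mathcal F$.*

(ii) *If $\theta>2p-1$, then for any estimators $\tilde g_n$ not depending on $G$, there is a rank-one covariance satisfying* (A3) *and* (A4), *with $\Sigma_\theta=0$, such that*
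$$\limsup_{n\to\infty}\sup_{\mu\in\mathcal F}P\{\sqrt n\|\tilde g_n-\mu^{(\nu)}\|_\infty>1\}>0.$$
*An estimator that knows this covariance has error $o_P(n^{-1/2})$ uniformly over $\mathcal F$.*

Without the conditions on orders, $\hat\mu^{(\nu)}$ is still no worse than the oracle in mean squared error.

**Proposition 2.** *Assume* (A1), (A2) *and* (A5). *Suppose that every $\phi_k$ lies in $C^\nu[0,1]$ and $\sum_k\sqrt{\lambda_k}(\|\phi_k\|_\infty+\|\phi_k^{(\nu)}\|_\infty)<\infty$. Then, uniformly in $t$,*
$$n\sup_{\mu\in\mathcal F}E[\{\hat\mu^{(\nu)}(t)-\mu^{(\nu)}(t)\}^2\mid\hat{\mathbf A}]\le\Sigma(t,t)+o_P(1).$$

**Remark 1.** The gain is uniform over $\mathcal F$, so it is not superefficiency at special means. It does rely on $\mu\in\mathcal S$: a rough component present in the mean would be removed too. The threshold $\theta_0$ exceeds that of Cao et al. (2012a) because $\mathcal S$ is larger than their class $C^{p-1,1}$.

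## 3. Confidence bands

### 3.1. Finite-sample and asymptotic confidence bands

Let $\alpha\in(0,1)$ and $n_1\ge1/\alpha$. For $1\le l<n_1$, form
$$\mathbf e^{(l)}=\sqrt{\frac2{n_1}}\sum_{i=1}^{n_1}\cos\Bigl\{\frac{\pi l(i-1/2)}{n_1}\Bigr\}\mathbf Y_i,\qquad T_l=\sup_t\frac{|\hat{\mathbf w}_t^{\mathrm T}\mathbf e^{(l)}|}{\hat\Sigma(t)^{1/2}}.$$
Let $\hat q$ be the $\lceil(1-\alpha)n_1\rceil$-th smallest of these $T_l$. The band is
$$\hat\mu^{(\nu)}(t)\pm\bigl\{n_1^{-1/2}\hat q\,\hat\Sigma(t)^{1/2}+Lb_t(\hat{\mathbf w}_t)\bigr\},\qquad t\in[0,1]. \tag{7}$$

**Theorem 5.** (i) *For Gaussian data with any covariance, and any $\mu\in\mathcal F$, the band* (7) *covers $\mu^{(\nu)}$ on $[0,1]$ with probability at least $1-\alpha$.*

(ii) *Assume* (A1)–(A5) *and $\inf_t\Sigma_\theta(t,t)>0$. Then the coverage tends to $1-\alpha$ uniformly over $\mathcal F$. Uniformly in $t$, the half-width is*
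$$n^{-1/2}\{q_{1-\alpha}\Sigma_\theta(t,t)^{1/2}+o_P(1)\},$$
*where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\sup_t|\zeta_\theta(t)|\Sigma_\theta(t,t)^{-1/2}$.*

Applying Theorem 3 to the center of a competing band gives the following.

**Corollary 1.** *Under the conditions of Theorem 5(ii), let the data be Gaussian and $0<\delta<1$. Suppose that a band has half-width at most $(1-\delta)n^{-1/2}q_{1-\alpha}\Sigma_\theta(t,t)^{1/2}$ for all $t$, with probability tending to one uniformly over $\mathcal F$. Then the upper limit of its minimal coverage over $\mathcal F$ is less than $1-\alpha$, even if the band uses the true $G$.*

### 3.2. Implementation

Let $\mathbf P$ be the orthogonal projection onto the grid vectors of $\mathcal P$. Let the columns of $\mathbf C$ be a basis of $\mathcal C=\mathcal V\cap\mathcal P^\perp$. The matrices allowed in (3) are those of the form $\mathbf P+\mathbf B\mathbf C^{\mathrm T}$. Thus (3) is an ordinary least squares regression on the covariates
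$$\mathbf U_i=\mathbf C^{\mathrm T}(\mathbf W_i+\mathbf e_i').$$
These have a density, so the solution is almost surely unique. By Taylor's formula, the bias allowance is explicit:
$$b_t^2(\mathbf w)=\int_0^1\Bigl\{\sum_jw_j\frac{(t_j-u)_+^{p-1}}{(p-1)!}-\frac{(t-u)_+^{p-1-\nu}}{(p-1-\nu)!}\Bigr\}^2du.$$

No eigenfunction, order or rank is estimated. The constant $L$ must be a valid bound only for Theorem 5(i). By (4), the conclusions of Theorems 2 and 5(ii) hold for any fixed $L>0$ and any fixed $\mu\in\mathcal S$.

## 4. Examples

Take Gaussian scores and errors. Appendix A.6 verifies the conditions on orders.

### 4.1. A model satisfying the assumptions of Cao et al. (2012a)

Let $p=4$, $\nu=1$, $\lambda_1=2$ and $\lambda_2=1$, with orthonormal eigenfunctions
$$\phi_1(t)=\sqrt{384}\,(t-1/2)_+^{5/2},\qquad \phi_2(t)=(9t-8)/\sqrt{19}.$$
Both have Hölder continuous second derivatives, and $\phi_1$ has order 3. For $3/5<\theta<3$ the oracle covariance is the efficient one. For $3<\theta<7$ we have $\Sigma_\theta\equiv81/19$, whereas $\Sigma(1,1)=600+81/19$. The band (7) is then asymptotically nowhere wider than the oracle band, and more than eleven times narrower at $t=1$.

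### 4.2. Discontinuous trajectories

Let $\phi_k(t)=I(t>\tau_k)$ for $k\le r$, with distinct unknown $\tau_k\in(0,1)$. Suppose that $\sum_{k>r}\sqrt{\lambda_k}(\|\phi_k\|_\infty+\|\phi_k^{(p)}\|_2)<\infty$. For $\nu\ge1$ the oracle does not exist. Nevertheless, Theorem 2 gives a root-$n$ limit on all of $[0,1]$ for every $\theta\in(\theta_0,2p-1)$, and the jumps contribute nothing to it. This is compatible with the lower bound of Berger and Holzmann (2025), which takes the worst case over rough processes.

### 4.3. Infinitely many phase transitions

Take $\nu+1/2<\beta_1<\beta_2<\dots<p-1/2$ and $\phi_k(t)=(t-\tau_k)_+^{\beta_k-1/2}$, with distinct $\tau_k\in(0,1)$. If $\lambda_k>0$ decreases fast enough, (A3) and (A4) hold whenever $s<\sup_k\beta_k$ and $s\notin\{\beta_k\}$. The efficient covariance loses one term at each of the exponents $\theta=\beta_k/(p-\beta_k)$.

## Appendix A

The letters $c$ and $C$ denote positive constants, and $n^{o(1)}$ is a factor that is $O(n^\delta)$ for every $\delta>0$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. In (A3) and (A4), the bounds are required for all integers $N$ and $m$ with $m_0\le m\le N/m_0$, for some fixed $m_0$.

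**(A1)** $\mu\in\mathcal F$ and $0<\inf\sigma\le\sup\sigma<\infty$.

**(A2)** $N\asymp n^\theta$ with $\theta_0<\theta<2p-1$. Moreover $n_0=\lfloor n/\log n\rfloor$, and $M$ is the largest power of two not exceeding $\min(n/\log^5n,\,N/\log n)$.

**(A3)** The functions $\phi_1,\dots,\phi_r$ are bounded. There are $\beta_1,\dots,\beta_r\in(0,s)$ such that, for every $\delta>0$ and $x\in\mathbb R^r$,
$$c_\delta\sum_{k\le r}|x_k|m^{-\beta_k-\delta}\le K_N\Bigl(\sum_{k\le r}x_k\phi_k,m\Bigr)\le C_\delta\sum_{k\le r}|x_k|m^{-\beta_k+\delta}.$$

**(A4)** For each $k>r$, $\phi_k\in C^\nu[0,1]$ and $K_N(\phi_k,m)\le C_km^{-\beta_k}$ for some $\beta_k>s$. Also
$$\sum_{k>r}\sqrt{\lambda_k}(\|\phi_k\|_\infty+\|\phi_k^{(\nu)}\|_\infty)<\infty.$$
Put $\beta^*=\max(\nu+1/2,\beta_1,\dots,\beta_r)$. If $r\ge1$, then $\sum_{k>r}\lambda_kK_N^2(\phi_k,m)\le Cm^{-2\gamma}$ for some $\gamma>\beta^*$.

**(A5)** Every linear combination $\eta$ of one subject's scores and errors with $\|\eta\|=1$ satisfies $E\exp(\eta^2/C)\le2$.

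Assumption (A5) holds if the standardized scores and errors are independent and uniformly sub-Gaussian. It is preserved, with a new constant, by adding independent Gaussian variables and by forming sums $\sum_ih_i\eta_i$ of independent copies.

A *contrast* is a vector $\mathbf c\in\mathcal P^\perp$. Put $b(\mathbf c)=\sup\{\mathbf c^{\mathrm T}\mathbf f:\|f^{(p)}\|_2\le1\}$. Taylor's formula and the Itô isometry give
$$\|\mathbf c^{\mathrm T}\mathbf W\|=L\sqrt n\,b(\mathbf c). \tag{A.1}$$
Let $\mathbf d_{t,m}^{\mathrm T}\mathbf y$ be the $\nu$-th derivative at $t$ of the least squares fit from $\mathcal P$ to $\mathbf y$ on the interval $((l-1)/m,l/m]$ containing $t$. For $t=0$ use the first interval.

**Lemma A1.** *Let $m\le N/p$.*

(i) *For any disjoint intervals $I$ of length at most $1/m$,*
$$N^{-1}\sum_I\min_{f\in\mathcal P}\sum_{t_j\in I}\{g(t_j)-f(t_j)\}^2\le CK_N^2(g,m).$$

(ii) *$|\mathbf d_{t,m}|\le Cm^{\nu+1/2}N^{-1/2}$ and $b_t(\mathbf d_{t,m})\le Cm^{\nu+1/2-p}$. For $g\in C^\nu[0,1]$,*
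$$|\mathbf d_{t,m}^{\mathrm T}\mathbf g-g^{(\nu)}(t)|\le C\sup_{|u-t|\le1/m}|g^{(\nu)}(u)-g^{(\nu)}(t)|.$$

(iii) *For a contrast $\mathbf c$, $\ \sup\{\mathbf c^{\mathrm T}\mathbf g:K_N(g,m)\le1\}=\{N|\mathbf c|^2+m^{2p}b^2(\mathbf c)\}^{1/2}$.*

(iv) *$b_t(\mathbf a_t)\le b_t(\mathbf w)$ for every $\mathbf w$ exact at $t$.*

*Proof.* For $f\in\mathcal S$ and $\iota<p$, the $\iota$-th derivative of the Taylor remainder on $I$ is bounded by $Cm^{\iota+1/2-p}\|f^{(p)}\|_{L^2(I)}$. Each $I$ contains at most $2N/m$ grid points, and (i) follows by summation.

For (ii), equivalence of norms on $\mathcal P$ and scaling give the bound on $|\mathbf d_{t,m}|$. The $\ell_1$ norm of $\mathbf d_{t,m}$ is therefore at most $Cm^\nu$. Since this vector is exact at $t$, Taylor expansions of degrees $p-1$ and $\nu$ give the other two bounds.

For (iii), write $\mathbf g=(\mathbf g-\mathbf f)+\mathbf f$ and maximize over the two terms, using the Cauchy–Schwarz inequality.

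For (iv), let $f_0$ be $f$ minus its natural spline interpolant. Then $\mathbf f_0=0$ and $\|f_0^{(p)}\|_2\le\|f^{(p)}\|_2$ (Wahba, 1990). Hence $|f_0^{(\nu)}(t)|\le b_t(\mathbf w)\|f^{(p)}\|_2$. □

Let $J$ be the largest power of two not exceeding $(nN)^{1/(2p)}$. Then
$$\sqrt N\asymp J^s,\qquad\sqrt n\asymp J^{p-s}.$$
Under (A2), $J/M=O(n^{-c})$, so $\mathbf d_t:=\mathbf d_{t,J}$ lies in $\mathcal V$ for large $n$. For contrasts, define
$$\|\mathbf c\|_*=\{|\mathbf c|^2+N^{-1}J^{2p}b^2(\mathbf c)\}^{1/2}\asymp|\mathbf c|+\sqrt n\,b(\mathbf c).$$
For $\theta>\theta_0$, Lemma A1 gives
$$|\mathbf c^{\mathrm T}\mathbf g|\le\|\mathbf c\|_*\sqrt NK_N(g,J), \tag{A.2}$$
$$|\mathbf d_t|+\sqrt n\,b_t(\mathbf d_t)+\sqrt n\,b_t(\mathbf a_t)\le CJ^{\nu+1/2-s}. \tag{A.3}$$

### A.1. Proof of Theorem 1

*Lower bound.* Take $f\in\mathcal H\cap\mathcal S$ and $x_0>0$ with $x_0f\in\mathcal F$. In the model $\mu=xf$, $|x|\le x_0$, complete trajectories carry Fisher information $n\|f\|_{\mathcal H}^2$ by the Cameron–Martin formula. The data (1) carry no more. The van Trees inequality (Gill and Levit, 1995) bounds the minimax risk below by
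$$f^{(\nu)}(t)^2/(n\|f\|_{\mathcal H}^2+\pi^2x_0^{-2}).$$
Multiply by $n$, let $n\to\infty$, and take the supremum over $f$.

*Upper bound.* For $N\ge p$, the form $Q(f)=n\mathbf f^{\mathrm T}\Gamma^{-1}\mathbf f+L^{-2}\|f^{(p)}\|_2^2$ is the square of an equivalent Hilbert norm on $\mathcal S$. Let $h$ represent $f\mapsto f^{(\nu)}(t)$ in this norm.

The estimator $\mathbf h^{\mathrm T}\Gamma^{-1}\sum_{i\le n}\mathbf Y_i$ has bias $-L^{-2}\int h^{(p)}\mu^{(p)}$ and variance $n\mathbf h^{\mathrm T}\Gamma^{-1}\mathbf h$. Therefore
$$R_{n,N}(t)\le Q(h)=\sup\{f^{(\nu)}(t)^2:Q(f)\le1\}.$$

Fix $n$, and let $f_N$ attain this supremum. Since $\Gamma\preceq CN\mathbf I$, both $\|f_N\|_N$ and $\|f_N^{(p)}\|_2$ are bounded. Every subsequence thus has a further subsequence converging in $C^{p-1}[0,1]$ to some $f\in\mathcal S$.

For continuous $g$ we have $(\mathbf g^{\mathrm T}\mathbf f_N)^2\le\mathbf g^{\mathrm T}\Gamma\mathbf g/n$. Dividing by $N^2$ and passing to the limit gives
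$$\Bigl(\int gf\Bigr)^2\le n^{-1}\iint g(u)G(u,v)g(v)\,du\,dv.$$
By continuity, the same holds with $g$ replaced by any finite combination of point masses. This means that $f\in\mathcal H$ and $\|f\|_{\mathcal H}^2\le1/n$. Hence $f^{(\nu)}(t)^2\le V(t)/n$, which proves (i).

*Part (ii).* Each $g\in\mathcal H$ equals $\operatorname{cov}\{Z(\cdot),\eta\}$ for a unique $\eta$ in the closed span of $Z$, and $\|g\|_{\mathcal H}=\|\eta\|$. Hence $g^{(\nu)}(t)=\langle g,k_t\rangle_{\mathcal H}$, where $k_t$ corresponds to $Z^{(\nu)}(t)$ and $\|k_t\|_{\mathcal H}^2=\Sigma(t,t)$.

Let $\mathcal H_0$ be the closure of $\mathcal H\cap\mathcal S$ in $\mathcal H$. Then $V(t)$ is the squared norm of the projection of $k_t$ on $\mathcal H_0$. This gives the inequality, and equality if $\mathcal H_0=\mathcal H$. Conversely, equality for all $t$ puts every $k_t$ in $\mathcal H_0$. Any $g\perp\mathcal H_0$ then has $g^{(\nu)}\equiv0$. It is a polynomial, so it lies in $\mathcal H_0$ and vanishes. □

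### A.2. Proofs of Proposition 1, Theorem 2 and Proposition 2

We first construct weights that annihilate the rough components.

**Lemma A2.** *Under* (A2) *and* (A3), *for large $n$ there are $\mathbf c_t\in\mathcal C$ such that $\mathbf w_t^\circ=\mathbf d_t-\mathbf c_t$ is orthogonal to $\boldsymbol\phi_1,\dots,\boldsymbol\phi_r$ and*
$$\sup_t\|\mathbf c_t\|_*\le n^{o(1)}J^{\beta^*-s}.$$

*Proof.* By (A3), the functional $\sum_{l\le r}x_l\boldsymbol\phi_l\mapsto x_k$ has norm at most $n^{o(1)}J^{\beta_k-s}$ with respect to the seminorm $\sqrt NK_N(\cdot,J)$. The Hahn–Banach theorem and Lemma A1(iii) give contrasts $\mathbf u_k$ with
$$\mathbf u_k^{\mathrm T}\boldsymbol\phi_l=I(k=l),\qquad\|\mathbf u_k\|_*\le n^{o(1)}J^{\beta_k-s}.$$

Let $\Pi$ be the orthogonal projection on $\mathcal V$, so that $\Pi\mathbf u_k\in\mathcal C$. By Lemma A1(i),
$$|(\mathbf u_k-\Pi\mathbf u_k)^{\mathrm T}\mathbf g|\le C|\mathbf u_k|\sqrt NK_N(g,M).$$
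Taking $g\in\mathcal S$ gives $\sqrt n\,b(\mathbf u_k-\Pi\mathbf u_k)\le C(J/M)^p|\mathbf u_k|$, and so $\|\Pi\mathbf u_k\|_*\le C\|\mathbf u_k\|_*$. Taking $g=\phi_l$ shows that $H_{kl}=(\Pi\mathbf u_k)^{\mathrm T}\boldsymbol\phi_l$ satisfies
$$|H_{kl}-I(k=l)|\le n^{o(1)}J^{\beta_k-\beta_l}(J/M)^{\beta_l}=o(J^{\beta_k-\beta_l}).$$
Thus $\mathbf H=\mathbf D\{\mathbf I+o(1)\}\mathbf D^{-1}$ with $\mathbf D=\operatorname{diag}(J^{\beta_k})$, and $(\mathbf H^{-1})_{kl}=O(J^{\beta_k-\beta_l})$. The vectors $\tilde{\mathbf u}_k=\sum_l(\mathbf H^{-1})_{kl}\Pi\mathbf u_l$ lie in $\mathcal C$ and have both properties displayed for $\mathbf u_k$.

Next, $\mathbf d_{t,2m}-\mathbf d_{t,m}$ is a contrast. By Lemma A1(ii) and (iii), its inner product with $\boldsymbol\phi_k$ is at most $Cm^{\nu+1/2}K_N(\phi_k,m)$ in absolute value. Sum over powers of two, from a fixed $m\ge m_0$ up to $J/2$. As $\phi_k$ is bounded,
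$$\sup_t|\mathbf d_t^{\mathrm T}\boldsymbol\phi_k|\le n^{o(1)}J^{(\nu+1/2-\beta_k)_+}.$$
Now take $\mathbf c_t=\sum_{k\le r}(\mathbf d_t^{\mathrm T}\boldsymbol\phi_k)\tilde{\mathbf u}_k$. □

We next study the population version of (3). Let $\mathcal L$ be the closed linear span of one subject's scores and errors and an independent copy $W$ of $W_1$. For $\mathbf w$ exact at $t$, put
$$\Delta_t(\mathbf w)=\mathbf w^{\mathrm T}\mathbf e+(\mathbf w-\mathbf a_t)^{\mathrm T}\mathbf W\in\mathcal L.$$
Let $\mathbf w_t^*$ minimize $\|\Delta_t(\mathbf w)\|$ over the vectors in $\mathcal V$ that are exact at $t$, and put $\Delta_t^*=\Delta_t(\mathbf w_t^*)$. These vectors form the affine space $\mathbf P\mathbf a_t+\mathcal C$.

Both $\mathbf w_t^*$ and $\hat{\mathbf w}_t$ are linear in $\mathbf a_t$. They are therefore polynomials in $t$ of degree less than $2p$ on each cell $[(j-1)/N,j/N]$. Let $\mathcal T_N$ contain $4p$ equally spaced nodes from each cell. By Lagrange interpolation, a function that is polynomial of degree less than $4p$ on each cell is bounded by $C$ times its maximum norm on $\mathcal T_N$.

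Call a family $\rho_t\in\mathcal L$, depending on $n$, *negligible* if it is a finite sum of families of the following types:

- (a) $\sum_kg_k(t)\eta_k$, where $\sum_k\|g_k\|_\infty\|\eta_k\|\to0$;
- (b) families with $\sup_t\|\rho_t\|=O(n^{-c})$.

Linear contractions of $\mathcal L$ preserve both types. A negligible family satisfies
$$\sup_t\|\rho_t\|\to0,\qquad E\max_{t\in\mathcal T_N}\Bigl|\sum_ih_i\rho_{t,i}\Bigr|\to0, \tag{A.4}$$
where the $\rho_{t,i}$ are independent copies and $\sum h_i^2=1$. For type (a), use the triangle inequality, which even controls the supremum over $[0,1]$. For type (b), use (A5) and the sub-Gaussian maximal inequality, which costs a factor $C\sqrt{\log n}$.

**Lemma A3.** *Under* (A1)–(A5), *the family $\Delta_t^*-Z_\theta^{(\nu)}(t)$ is negligible.*

*Proof.* By Lemma A2,
$$\begin{aligned}\Delta_t(\mathbf w_t^\circ)-Z_\theta^{(\nu)}(t)={}&\sum_{k>r}\xi_k\{\mathbf d_t^{\mathrm T}\boldsymbol\phi_k-\phi_k^{(\nu)}(t)\}-\mathbf c_t^{\mathrm T}\mathbf Z_\theta\\&+\sum_jw^\circ_{t,j}\sigma(t_j)\varepsilon_j+(\mathbf w_t^\circ-\mathbf a_t)^{\mathrm T}\mathbf W.\end{aligned} \tag{A.5}$$
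The first term is of type (a), by Lemma A1(ii), (A4) and dominated convergence. The second vanishes if $r=0$. Otherwise (A.2) bounds its variance by
$$\|\mathbf c_t\|_*^2N\sum_{k>r}\lambda_kK_N^2(\phi_k,J)\le n^{o(1)}J^{2(\beta^*-\gamma)}.$$
By (A.1), (A.3) and Lemma A2, the last two terms have norm at most $n^{o(1)}J^{\beta^*-s}$. Since $\beta^*<s$, the family (A.5) is negligible.

Let $\mathsf Q$ be the orthogonal projection of $\mathcal L$ on $\{\mathbf c^{\mathrm T}(\mathbf W+\mathbf e):\mathbf c\in\mathcal C\}$. Then $\Delta_t^*=(\mathsf I-\mathsf Q)\Delta_t(\mathbf w_t^\circ)$, so it remains to show that $\mathsf QZ_\theta^{(\nu)}(t)$ is negligible.

By (A1) and (A.1), $\|\mathbf c^{\mathrm T}(\mathbf W+\mathbf e)\|\ge c\|\mathbf c\|_*$. The covariance of this variable with $\xi_k$ is $\lambda_k\mathbf c^{\mathrm T}\boldsymbol\phi_k$. For fixed $k>r$, (A.2) thus gives
$$\|\mathsf Q\xi_k\|\le C\lambda_k\sqrt NK_N(\phi_k,J)=O(J^{s-\beta_k})\to0.$$
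Also $\|\mathsf Q\xi_k\|\le\sqrt{\lambda_k}$. By dominated convergence, $\sum_{k>r}\phi_k^{(\nu)}(t)\mathsf Q\xi_k$ is of type (a). □

**Proof of Proposition 1.** Project the family in Lemma A3 on the span of $W$ and on its orthogonal complement. Both
$$(\mathbf w_t^*-\mathbf a_t)^{\mathrm T}\mathbf W\quad\text{and}\quad\mathbf w_t^{*\mathrm T}\mathbf e-Z_\theta^{(\nu)}(t) \tag{A.6}$$
are negligible.

The estimator does not depend on the basis $\mathbf C$, so choose it with $\operatorname{cov}(\mathbf U_i)=\mathbf I$. Write $\Delta^*_{t,i}$ for $\Delta_t^*$ evaluated at $(\mathbf e_i',\mathbf W_i)$. The normal equations give $\hat{\mathbf w}_t=\mathbf w_t^*-\mathbf C\mathbf v_t$, where
$$\mathbf v_t=\hat{\mathbf S}^{-1}n_0^{-1}\sum_i\mathbf U_i\Delta_{t,i}^*,\qquad\hat{\mathbf S}=n_0^{-1}\sum_i\mathbf U_i\mathbf U_i^{\mathrm T}.$$

The $\mathbf U_i$ are isotropic and sub-Gaussian, of dimension $p(M-1)=o(n_0)$. Hence $\hat{\mathbf S}-\mathbf I$ is $o_P(1)$ in operator norm (Vershynin, 2018, Theorem 4.6.1). Each coordinate of $\mathbf U_i\Delta^*_{t,i}$ is centered, and it has bounded sub-exponential norm because $\sup_t\|\Delta_t^*\|=O(1)$. Bernstein's inequality, with a union bound over coordinates and over $\mathcal T_N$, gives
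$$\sup_t|\mathbf v_t|=O_P\{(M\log n/n_0)^{1/2}\}=O_P(\log^{-3/2}n). \tag{A.7}$$

By (A.1), $L\sqrt n\,b(\mathbf C\mathbf v_t)\le|\mathbf v_t|$. Combining this with (A.3), (A.6) and
$$b_t(\hat{\mathbf w}_t)\le b_t(\mathbf a_t)+b(\mathbf w_t^*-\mathbf a_t)+b(\mathbf C\mathbf v_t)$$
proves (4).

Given the training data, $\mathbf v_t^{\mathrm T}\mathbf C^{\mathrm T}\sum_ih_i\mathbf e_i$ is sub-Gaussian with standard deviation at most $|\mathbf v_t|$. Its maximum on $\mathcal T_N$ is $O_P(1/\log n)$. With (A.4) and (A.6), this proves (5) on $\mathcal T_N$.

To extend it to $[0,1]$, interpolate on each cell. Interpolation reproduces $\hat{\mathbf w}_t$ exactly. The interpolation error of $Z_\theta^{(\nu)}$ is of type (a), by uniform continuity of each $\phi_k^{(\nu)}$ and dominated convergence. This proves (5).

Finally,
$$\hat\Sigma(t)=n^{-1}+n_0^{-1}\sum_i(\Delta_{t,i}^*)^2-\mathbf v_t^{\mathrm T}\hat{\mathbf S}\mathbf v_t.$$
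The average minus its mean is polynomial of degree less than $4p$ on each cell. By Bernstein's inequality on $\mathcal T_N$, it is uniformly $o_P(1)$. Lemma A3 gives $\|\Delta_t^*\|^2\to\Sigma_\theta(t,t)$ uniformly, and (6) follows from (A.7). □

**Proof of Theorem 2.** Apply (4), and (5) with $h_i=n_1^{-1/2}$. Neither statement involves $\mu$, so the resulting expansion is uniform over $\mathcal F$. Replacing the average of $Z_{\theta,i}^{(\nu)}$ over $n_1$ subjects by that over all $n$ costs, in expected sup-norm, at most
$$(n_1^{-1}-n^{-1})^{1/2}\sum_{k>r}\sqrt{\lambda_k}\|\phi_k^{(\nu)}\|_\infty=o(n^{-1/2}).$$
For the limit law, truncate the series at $k=d$ and apply the multivariate central limit theorem. The normalized remainder has expected sup-norm at most $\sum_{k>d}\sqrt{\lambda_k}\|\phi_k^{(\nu)}\|_\infty$ for every $n$, which tends to zero with $d$. □

**Proof of Proposition 2.** With $r=0$ and $\mathbf c_t=0$, the treatment of (A.5) uses only summability. Hence
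$$\|\Delta_t^*\|\le\|\Delta_t(\mathbf d_t)\|=\Sigma(t,t)^{1/2}+o(1)$$
uniformly in $t$, and (A.7) still holds. The conditional risk is at most $L^2b_t^2(\hat{\mathbf w}_t)+\hat{\mathbf w}_t^{\mathrm T}\Gamma\hat{\mathbf w}_t/n_1$. By (A.1), this is at most
$$n_1^{-1}\{\|\Delta_t^*\|+|\mathbf v_t|+L\sqrt n\,b_t(\mathbf a_t)\}^2.$$
Now use (A.3) and (A.7). □

### A.3. Proof of Theorem 3

Fix $d>r$. For $r<k\le d$ we have $\sqrt NK_N(\phi_k,J)\to0$. So there are $f_k=f_{k,n}\in\mathcal S$ with
$$|\mathbf f_k-\boldsymbol\phi_k|\to0,\qquad\|f_k^{(p)}\|_2=o(\sqrt n).$$
By (A.3) and Lemma A1(ii), uniformly in $t$,
$$|f_k^{(\nu)}(t)-\phi_k^{(\nu)}(t)|\le b_t(\mathbf d_t)\|f_k^{(p)}\|_2+|\mathbf d_t||\mathbf f_k-\boldsymbol\phi_k|+|\mathbf d_t^{\mathrm T}\boldsymbol\phi_k-\phi_k^{(\nu)}(t)|\to0.$$

Let $x_{r+1},\dots,x_d$ be independent $N(0,\tau^2)$, and put
$$\mu_x=n^{-1/2}\sum_kx_k\sqrt{\lambda_k}f_k,\qquad\mu'_x=n^{-1/2}\sum_kx_k\sqrt{\lambda_k}\phi_k.$$
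For each $x$, we have $\mu_x\in\mathcal F$ for large $n$, and the $\nu$-th derivatives of $\mu_x$ and $\mu_x'$ differ by $o(n^{-1/2})$ uniformly. The Kullback–Leibler divergence between the laws of the data under these two means is at most $Cn|\boldsymbol\mu_x-\boldsymbol\mu_x'|^2\to0$. For any $\delta>0$, the minimal probability in the theorem is therefore at most $o(1)$ plus the prior average of
$$P_{\mu_x'}\Bigl\{\Bigl|\sqrt n\,\tilde g_n(t)-\sum_kx_k\sqrt{\lambda_k}\phi_k^{(\nu)}(t)\Bigr|\le\omega(t)+\delta\ \ \forall t\Bigr\}. \tag{A.8}$$

Omit any terms with $\lambda_k=0$. Under $\mu_x'$, the data are a function of the variables $\xi_{ik}/\sqrt{\lambda_k}+x_k/\sqrt n$ for $r<k\le d$, the remaining scores and the errors. Given all of these, $x$ is Gaussian with covariance $\tau^2(1+\tau^2)^{-1}\mathbf I$.

By Anderson's (1955) inequality, shifting a symmetric convex set cannot increase its measure under a centered Gaussian law. The prior average of (A.8) is thus at most
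$$P\{\tau(1+\tau^2)^{-1/2}|\zeta_{\theta,d}(t)|\le\omega(t)+\delta\ \ \forall t\},$$
where $\zeta_{\theta,d}$ is the series for $\zeta_\theta$ truncated at $d$. Let $\tau,d\to\infty$, using the portmanteau theorem for closed sets. Then let $\delta\to0$. □

### A.4. Proof of Theorem 4

Let $\chi\ne0$ be smooth, with support in $(0,1)$.

*Part (i).* Put $m=\min(J,N)$ and $f(t)=cm^{1/2-p}\chi(mt)$, which lies in $\mathcal F$ for small $c$. If $m=N$, then $\mathbf f=0$. Otherwise $n|\mathbf f|^2\le CnNJ^{-2p}\le C$. The divergence between the means $0$ and $f$ is thus bounded, while
$$\sqrt n\|f^{(\nu)}\|_\infty\ge cJ^{\nu+1/2-s}\to\infty.$$
The two-point argument proves (i).

*Part (ii).* We draw the eigenfunction at random from one distribution, the same for all $n$. Since $\theta>2p-1$,
$$\frac{4s+1}{2(p-s)}=2\theta+\frac{1+\theta}{2p}>2\theta+1.$$
We may therefore choose $\beta\in(p-1/2,s)$ and $\varrho$ with
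$$\frac{1+2\theta}{4\beta+1}<\varrho<\frac1{2(p-\beta)}. \tag{A.9}$$
Note that $\varrho<(1+\theta)/(2p)<\theta$.

For $j\ge j_0$ and $l\le\lceil2^j/j^2\rceil$, let $\chi_{jl}$ be copies of $\chi$ rescaled in time to disjoint intervals of length $2^{-j}$. For large $j_0$ all these intervals fit in $[0,1/2]$. Let $\chi_0$ be smooth and supported in $(1/2,1)$, with $\|\chi_0^{(\nu)}\|_\infty=3$. With independent standard normal $g_{jl}$, put
$$\phi=\chi_0+\sum_{j,l}2^{-j\beta}g_{jl}\chi_{jl},\qquad Z_i=\xi_i\phi,\quad\xi_i\sim N(0,1).$$

Almost surely, $\max_l|g_{jl}|=O(j)$ and $\sum_lg_{jl}^2\asymp2^j/j^2$. Choose $j$ with $2^{j-1}<m\le2^j$. Truncating the series at level $j$ gives $K_N(\phi,m)\le Cjm^{-\beta}$. Applying Lemma A1(i) to the intervals at level $j$ gives $K_N(\phi,m)\ge cm^{-\beta}/j$ for large $m_0$, since $\chi$ is not a polynomial. So (A3) holds almost surely with $r=1$, and (A4) is vacuous.

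Split $\phi=\phi_-+\phi_+$, where $\phi_+$ contains the levels with $2^j>n^\varrho$. For $x\in\{0,1\}$, let $\mu_x=xn^{-1/2}\phi_-$. By (A.9), almost surely,
$$\|\mu_1^{(p)}\|_2\le n^{-1/2+\varrho(p-\beta)+o(1)}\to0.$$
With $\eta_i=\xi_i+xn^{-1/2}$, the data are
$$\mathbf Y_i=\eta_i\boldsymbol\phi_-+(\eta_i-xn^{-1/2})\boldsymbol\phi_++\boldsymbol\varepsilon_i.$$

Let $P_x$ be the joint law of $(\phi_-,\boldsymbol\eta,\mathbf Y_1,\dots,\mathbf Y_n)$. The two laws of $(\phi_-,\boldsymbol\eta)$ have divergence $1/2$. Given $(\phi_-,\boldsymbol\eta)$, the data are Gaussian, with a mean free of $x$ and covariance
$$\Omega_x=\mathbf I+(\boldsymbol\eta-xn^{-1/2}\mathbf 1)(\boldsymbol\eta-xn^{-1/2}\mathbf 1)^{\mathrm T}\otimes\mathbf T,\qquad\mathbf T=\operatorname{cov}(\boldsymbol\phi_+).$$
Since $\Omega_x\succeq\mathbf I$, the symmetrized conditional divergence satisfies
$$\tfrac12\operatorname{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le\tfrac12(2|\boldsymbol\eta|+1)^2\|\mathbf T\|_F^2,$$
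where $\|\cdot\|_F$ is the Frobenius norm. The $\chi_{jl}$ have disjoint supports, so
$$\|\mathbf T\|_F^2\le C\sum_{2^j>n^\varrho}2^{j-4j\beta}(1+N2^{-j})^2\le CN^2n^{-\varrho(4\beta+1)}.$$
By (A.9), the expected conditional divergence tends to zero. Pinsker's inequality then bounds the total variation distance between $P_0$ and $P_1$ by $1/2+o(1)$.

The events $A_x=\{\sqrt n\|\tilde g_n-\mu_x^{(\nu)}\|_\infty\le1\}$ are disjoint, because $\|\phi_-^{(\nu)}\|_\infty\ge3$. If the conclusion failed for almost every $\phi$, bounded convergence would give $P_x(A_x)\to1$ for both $x$. This contradicts the total variation bound.

If $\phi$ is known, use the weights $\mathbf w_t^\circ$ of Lemma A2 with $\mathcal V=\mathbb R^N$. No projection is needed, and so no upper bound on $\theta$. These weights annihilate $\boldsymbol\phi$. By (A.3) and Lemma A2, their bias and standard deviation are $O(n^{-1/2-c})$. They are polynomial in $t$ on each of $J$ intervals, so the Gaussian maximal inequality gives sup-norm error $o_P(n^{-1/2})$. □

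### A.5. Proof of Theorem 5

Put $\mathbf e^{(0)}=\sqrt{n_1}(\overline{\mathbf Y}-\boldsymbol\mu)$, and define $T_0$ like the other $T_l$. The cosine vectors and the normalized constant vector form an orthonormal basis of $\mathbb R^{n_1}$. Hence $\mathbf e^{(l)}=\sum_ih_{li}\mathbf e_i$ for an orthogonal matrix $(h_{li})$ with entries $O(n^{-1/2})$. The band covers whenever $T_0\le\hat q$.

For Gaussian data, the $\mathbf e^{(l)}$ are i.i.d. and independent of the training data. So $T_0,\dots,T_{n_1-1}$ are exchangeable, and
$$P(T_0\le\hat q)\ge\lceil(1-\alpha)n_1\rceil/n_1.$$
This proves (i).

For (ii), take any sequences $l\ne l'$. Use (5), (6) and the Lindeberg theorem, with truncation as in the proof of Theorem 2. They show that $(T_l,T_{l'})$ converges in distribution to two independent copies of
$$T=\sup_t|\zeta_\theta(t)|\Sigma_\theta(t,t)^{-1/2}.$$
As the norm of a nonzero centered Gaussian element of $C[0,1]$, $T$ has a distribution function that is continuous and strictly increasing on $(0,\infty)$; see Tsirelson (1975).

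At each positive point, the empirical distribution function of $T_1,\dots,T_{n_1-1}$ therefore has mean tending to that of $T$ and variance tending to zero. Thus $\hat q\to q_{1-\alpha}$ in probability. The formula for the width follows from (4) and (6). By (4), the coverage event lies between $\{T_0\le\hat q\}$ and $\{T_0\le\hat q+o_P(1)\}$. Neither event depends on $\mu$, and both probabilities tend to $1-\alpha$. □

### A.6. Verification of the examples

Let $\phi_k(t)=(t-\tau_k)_+^{\beta_k-1/2}$, with $1/2\le\beta_k<p$ and distinct $\tau_k\in(0,1)$. The case $\beta_k=1/2$ means $I(t>\tau_k)$.

Multiply $\phi_k$ by a smooth cutoff at scale $1/m$ that vanishes near $\tau_k$. The resulting $f$ satisfies $\|\phi_k-f\|_N\le C_km^{-\beta_k}$ and $\|f^{(p)}\|_2\le C_km^{p-\beta_k}$. Hence $K_N(\phi_k,m)\le C_km^{-\beta_k}$.

For the lower bound, apply Lemma A1(i) to the intervals of length $1/m$ centered at $\tau_1,\dots,\tau_r$. For large $m_0$, scaling shows that on the $k$-th interval the $\|\cdot\|_N$-distance of $\phi_k$ from $\mathcal P$ is at least $cm^{-\beta_k}$. The other $\phi_l$ are smooth there, and their distances are at most $Cm^{-p}$. Therefore
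$$K_N\Bigl(\sum_{k\le r}x_k\phi_k,m\Bigr)\ge\sum_{k\le r}|x_k|(cm^{-\beta_k}-Cm^{-p}),$$
which gives (A3). When $r\ge1$, Assumption (A4) holds with $\gamma=p$ in Sections 4.1 and 4.2. In Section 4.3 it holds with $\gamma=\beta_{r+1}$, provided that $\sum_k\sqrt{\lambda_k}(1+C_k)<\infty$. □
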